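# Buffer Space as Controller Memory in a Simple Problem of Flow Control

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The throughput of a discrete $M|M|1$ queue is to be maximized under a bound on the average queue size, when the arrival and service rates are known only to lie in a compact rectangle. The controller is time-invariant and may randomize. It has $m$ memory states, observes the queue size and the arrival and service outcomes, and never lets the queue exceed $K$. The least worst-case loss of long-run throughput is determined in three regimes. For $m$ and $K$ above a constant, it is $\exp(-\Theta(mK))$ if the rectangle fixes the optimal threshold and keeps the optimal bias away from 0 and 1. It is of order $1/(mK)$ if the optimal threshold changes across the rectangle but stays bounded. If the rectangle is crossed by the curve where the constraint stops binding, it is of order $1/(mK)+\rho_*^m/m+\rho_*^K$, with an explicit $\rho_*<1$. Spare buffer space therefore multiplies the memory of the controller, down to a floor that no buffer can remove. The results concern long-run averages only.

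## 1. Introduction

A single server works in slotted time. In each slot a customer arrives with probability $\lambda$, and the customer in service leaves with probability $\mu$. A controller admits or rejects arrivals so as to maximize throughput while keeping the average queue size at most $V$. When the constraint binds, a threshold policy $(L,\eta)$ is optimal [8]: it admits below level $L$, rejects above $L$, and admits with probability $\eta$ at $L$.

Both $L$ and $\eta$ depend on the rates. For known $L$, Ma and Makowski [9] recover the optimal performance without knowing the rates, by a Stochastic Approximation. Their scheme stores a real number and a clock. It also leaves the infinite buffer of the model unused above level $L+1$.

The queue size, however, is an integer that the controller can read and partly steer. This suggests the question studied here: *can unused buffer space take the place of the controller's memory, and at what rate of exchange?*

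Let the rates range over a compact rectangle. When the optimal threshold is bounded there, the answer is that $m$ memory states and $K$ buffer places act through the product $mK$, once both exceed a constant. When it is unbounded, a second obstruction appears. The queue can do the work of choosing a threshold, but it cannot store the choice. For the infinite buffer of [9], this determines the number of states needed for a given loss up to an additive constant.

Learning with time-invariant finite memory goes back to Hellman and Cover [5]. Leighton and Rivest [7] showed that the best $m$-state estimator of a probability has mean square error of order $1/m$. Later work is surveyed in [2]. Kutay, Eryilmaz and Shroff [6] bound the performance of finite-memory controllers for partially observed processes, and Hassin and Ravner [4] use memory to control admission to an unobservable queue. For admission control with unknown rates, Cohen, Subramanian and Zhang [3] obtain regret bounds with no limit on memory. Storing information in the environment is a familiar idea in reinforcement learning [12]. To the author's knowledge, no rate of exchange between buffer space and memory has been established before.

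Several tools are borrowed. The use of the Markov chain tree theorem for memory lower bounds is due to [7], and the use of rare memory transitions to [5]. Repeating an experiment until it succeeds, in order to realize a ratio of polynomials, is standard for Bernoulli factories [10], as are random walk approximations to a kink [11]. Time sharing between pure policies is classical [13]. The new ingredients are a way of running such experiments inside a queue whose departures cannot be controlled, an experiment of linear size for a growing family of thresholds, and a lower bound valid for every buffer size.

Section 2 gives the model and Section 3 the results, which are specialized to the infinite buffer in Section 4. Section 5 collects facts on threshold policies. The lower bounds are proved in Section 6 and the upper bounds in Sections 7-8. Section 9 contains some remarks.

Throughout, $\bar x=1-x$. The letters $c$ and $C$ denote positive constants that depend only on $V$ and on the rectangle of rates, and may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$.

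## 2. Model

As in [9], the queue size evolves by
$$X(t+1)=X(t)+U(t)A(t)-1[X(t)\ne0]B(t).\tag{2.1}$$
Here $\{A(t)\}$ and $\{B(t)\}$ are independent Bernoulli sequences with parameters $\lambda$ and $\mu$. The decision $U(t)\in\{0,1\}$ is taken before $A(t)$ and $B(t)$ are revealed, and both are then observed. Take $X(0)=0$. The throughput and the average queue size of a policy are
$$T=\liminf_n\frac1nE\sum_{t<n}\mu1[X(t)\neq0],\qquad N=\limsup_n\frac1nE\sum_{t<n}X(t).$$
Fix $V>0$. For $\theta=(\lambda,\mu)$, let $T^*(\theta)$ be the largest throughput of a policy with $N\le V$, with no restriction on buffer or memory.

Let $m\geq1$ and $1\le K\le\infty$. An *$(m,K)$-controller* has a memory $Z(t)\in\{1,\dots,m\}$ with a fixed initial value, and operates as follows.

- It sets $U(t)=1$ with a probability that depends only on $(X(t),Z(t))$ and vanishes when $X(t)\ge K$.
- It draws $Z(t+1)$ from a distribution that depends only on $(X(t),Z(t),U(t),A(t),B(t))$.

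Neither rule depends on $t$ or on $\theta$.

*Threshold $j$* is the policy that admits exactly when $X(t)<j$. Write $T_j$ and $N_j$ for its throughput and average queue size, and $T_\infty$, $N_\infty$ for their limits as $j\to\infty$. Put $\rho=\lambda\bar\mu/(\bar\lambda\mu)$. If $\lambda\ge\mu$, then $N_\infty=\infty$. If $\lambda<\mu$, then
$$T_\infty=\lambda,\qquad N_\infty=\frac{\lambda\bar\lambda}{\mu-\lambda},\qquad \rho=\frac{N_\infty-\lambda}{N_\infty+1-\lambda}.\tag{2.2}$$

## 3. Problem statement and main results

The rates are known to lie in
$$R=[\lambda_-,\lambda_+]\times[\mu_-,\mu_+]\subset(0,1)^2,\qquad\lambda_-<\lambda_+ .$$
The case $\mu_-=\mu_+$ of a known service rate is allowed. The quantity of interest is
$$\ell(m,K)=\inf\ \sup_{\theta\in R}\ \big(T^*(\theta)-T\big),$$
where the infimum is over the $(m,K)$-controllers that satisfy $N\le V$ for every $\theta$ in $R$. Three situations are distinguished.

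(C1): *For some $L$, $N_L<V<N_{L+1}$ throughout $R$.*

(C2): *$V<N_\infty$ throughout $R$, and $N_L=V$ for some $L$ at some point of $R$ with $\lambda<\lambda_+$.*

(C3): *$N_\infty=V$ at some point of $R$ with $\lambda<\lambda_+$.*

Condition (C1) is the setting of [9], with the bias kept inside $(0,1)$.

**Theorem 3.1** *Under (C1) or (C2), there is a constant $n_0$ such that, for all finite $m,K\ge n_0$,*
$$e^{-CmK}\le\ell(m,K)\le e^{-cmK}\quad\text{under (C1)},\qquad\qquad \ell(m,K)\asymp\frac1{mK}\quad\text{under (C2)}.$$

Under (C3), let $\theta_*=(\lambda_*,\mu_*)$ be the point of $R$ with $N_\infty=V$ whose arrival rate is smallest, and put
$$\rho_*=\frac{V-\lambda_*}{V+1-\lambda_*}\in(0,1).$$

**Theorem 3.2** *Under (C3), for all $m\ge1$ and $1\le K\le\infty$,*
$$\ell(m,K)\asymp\frac1{mK}+\frac{\rho_*^m}{m}+\rho_*^K.\tag{3.1}$$

The lower bounds are proved for the error
$$\mathcal E=\sup_{\theta\in R}\max\{T^*(\theta)-T,\ N-V\}\tag{3.2}$$
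of an arbitrary $(m,K)$-controller. Both theorems therefore remain true if violations of the constraint are allowed and charged as in (3.2).

## 4. Application to the infinite buffer

An $(m,K)$-controller is also an $(m,\infty)$-controller. The following result is obtained by letting $K\to\infty$ in Theorem 3.1 and by inverting (3.1).

**Corollary 4.1** *Under (C1) or (C2), $\ell(m,\infty)=0$ for all $m\ge n_0$. Under (C3), the least $m$ with $\ell(m,\infty)\le\varepsilon$ is*
$$m(\varepsilon)=\frac{\log(1/\varepsilon)-\log\log(1/\varepsilon)}{\log(1/\rho_*)}+O(1),\qquad\varepsilon\downarrow0 .$$
*With $m(\varepsilon)+C_1$ states, for a large enough constant $C_1$, the least $K$ for which $\ell\le\varepsilon$ is of order $1/(\varepsilon\log(1/\varepsilon))$.*

## 5. Properties of threshold policies

A *cycle* runs from a slot with an empty queue up to, but not including, the next such slot. Under threshold $j$, detailed balance gives the mean number of slots per cycle spent at level $x$ as
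$$1\ \ (x=0),\qquad \rho^x/\bar\mu\ \ (0<x<j),\qquad\bar\lambda\rho^j/\bar\mu\ \ (x=j\ge1).\tag{5.1}$$
The ratios of consecutive terms have positive derivatives in $\lambda$. Hence $\partial_\lambda N_j>0$ for $j\ge1$, this derivative being the covariance of two strictly increasing functions of the queue size.

Let $\tau_j$ be the sum of the terms in (5.1), and $\xi_j$ their sum weighted by $x$. Then $T_j=\mu(1-1/\tau_j)$ and $N_j=\xi_j/\tau_j$. Moreover $\tau_{j+1}-\tau_j=\Delta_j$ and $\xi_{j+1}-\xi_j=h_j\Delta_j$, where
$$\Delta_0=\frac\lambda\mu,\quad h_0=1,\qquad\quad\Delta_j=\frac{\lambda\rho^j}{\mu\bar\mu},\quad h_j=j+\bar\mu\quad(j\ge1).\tag{5.2}$$
Define $\sigma_j=(N_{j+1}-N_j)/(T_{j+1}-T_j)$. Substitution gives $\mu\sigma_j=h_j\tau_j-\xi_j=h_j\tau_{j+1}-\xi_{j+1}$. Consequently
$$T_{j+1}-T_j=\frac{\mu\Delta_j}{\tau_j\tau_{j+1}},\qquad\sigma_0=\frac1\mu,\qquad\sigma_j-\sigma_{j-1}=\frac{(h_j-h_{j-1})\tau_j}{\mu}>0.\tag{5.3}$$
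The piecewise linear function $\Phi$ through the points $(N_j,T_j)$, extended as a constant beyond $N_\infty$, is therefore nondecreasing and concave.

On any part of $R$ where $\rho$ stays below a constant less than 1, (5.1)-(5.3) give
$$\sigma_j-\sigma_{j-1}\asymp1,\qquad\sigma_j\asymp j+1,\qquad T_{j+1}-T_j\asymp\rho^j,\qquad N_\infty-N_j\le C(j+1)\rho^j.\tag{5.4}$$

Let $\nu_j$ be the stationary law of $(X,U)$ under threshold $j$, with $j=\infty$ allowed when $\lambda<\mu$. For a policy with $N<\infty$, the expected frequencies of $(X(t),U(t))$ are tight. Let $\nu$ be a limit of these frequencies along a subsequence that realizes the lower limit $T$.

**Lemma 5.1** *There are probability weights $w_j$, $0\le j\le\infty$, such that $\nu=\sum_jw_j\nu_j$, with $w_j=\nu(j,0)/\nu_j(j,0)$ for finite $j$. In particular,*
$$T=\sum_jw_jT_j,\qquad N\ge\sum_jw_jN_j .$$
*For an $(m,K)$-controller with $K<\infty$, the second relation is an equality and $w_j=0$ for $j>K$.*

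**Proof:** The numbers of upward and downward crossings between two adjacent levels differ by at most one. Hence
$$\lambda\bar\mu^{1[x>0]}\,\nu(x,1)=\mu\,\nu(x+1,0)+\bar\lambda\mu\,\nu(x+1,1),\qquad x\ge0.\tag{5.5}$$
Each $\nu_j$ satisfies the same equations. The signed measure $\nu-\sum_{j\le J}w_j\nu_j$ equals $\nu$ above level $J$ and vanishes at $(x,0)$ for $x\le J$. Applying (5.5) for $x=J,J-1,\dots,0$ shows that it is nonnegative.

As $J\to\infty$, it decreases to a finite solution of (5.5) with no rejections. This limit is a multiple of $\nu_\infty$ if $\lambda<\mu$, and is zero otherwise. The inequality for $N$ is Fatou's lemma. For $K<\infty$ the pair $(X,Z)$ is a finite Markov chain, which gives the last assertion. □

It follows that $T\le\Phi(N)$ for every policy with $N<\infty$. Since $(L,\eta)$ yields a mixture of $\nu_L$ and $\nu_{L+1}$, one recovers the optimality result of [8] in the form $T^*=\Phi(V)$.

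**Lemma 5.2** *If $N_L=V$ at a point of $R$, then at that point a controller with finite error $\mathcal E$ satisfies*
$$\sum_jw_j|T_j-T_L|\le\frac{2(\sigma_L+1)}{\sigma_L-\sigma_{L-1}}\,\mathcal E .$$

**Proof:** Put $\sigma=(\sigma_{L-1}+\sigma_L)/2$. By concavity, for every $j$,
$$\sigma(T_L-T_j)+(N_j-N_L)\ge\tfrac12(\sigma_L-\sigma_{L-1})|T_j-T_L| .$$
By Lemma 5.1, the $w$-average of the left side is at most $(\sigma+1)\mathcal E$. □

## 6. The lower bounds

Fix a controller with $\mathcal E<\infty$. In each argument below, $\mu$ is held fixed and only $\lambda$ varies.

The Markov chain tree theorem [7,1] reads as follows. Given a finite chain, consider the spanning forests of its transition graph that are directed towards their roots and have the least possible number of trees. Weight each forest by the product of its transition probabilities. Started at $i$, the chain spends in state $j$ an expected long-run fraction of time equal to the share of the total weight carried by the forests in which the root of $i$ is $j$.

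Let $K<\infty$ and $n=m(K+1)$. The chain $(X,Z)$ has $n$ states, and its transition probabilities are nonnegative combinations of $\lambda$ and $\bar\lambda$. Its transition graph is the same for all $\lambda$ in $(0,1)$. Therefore
$$\nu(x,u)=D_{x,u}(\lambda)/D(\lambda),\tag{6.1}$$
where each polynomial has the form $\sum_ic_i\lambda^i\bar\lambda^{d-i}$ with $c_i\ge0$ and $d\le n$. On a compact subinterval of $(0,1)$, every polynomial $P$ of this form satisfies
$$P(\lambda')\le e^{Cn|\lambda'-\lambda|}P(\lambda).\tag{6.2}$$

**Lemma 6.1** *Under (C1), if $K<\infty$ then $\mathcal E\ge e^{-CmK}$.*

**Proof:** On $R$ one has $T\le\Phi(N)\le T^*+(N-V)/\sigma_L$, so that $|N-V|\le C\mathcal E$. By (6.1), $N-V=F/D$ for a polynomial $F$ of degree at most $n$.

Choose $\lambda_1>0$ so small that $N_\infty\le V/2$ there. Then $N\le V/2$ at $\lambda_1$, by Lemma 5.1. Chebyshev's bound on the growth of a polynomial outside an interval, followed by (6.2), gives
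$$\tfrac V2D(\lambda_1)\le|F(\lambda_1)|\le C^n\max_{[\lambda_-,\lambda_+]}|F|\le C^n\,\mathcal E\,D(\lambda_1).\qquad\square$$

**Lemma 6.2** *Suppose that $N_L=V$ at a point $(\lambda_0,\mu)$ of $R$ with $\lambda_0<\lambda_+$. If $K<\infty$, then $\mathcal E\ge c/(mK)$.*

**Proof:** Let $q(\lambda)=\sum_{j<L}w_j$. Lemma 5.2 gives $q(\lambda_0)\le C\mathcal E$.

At $\lambda'=\lambda_0+(\lambda_+-\lambda_0)/n$ one has $N_L\ge V+c/n$, while $V+\mathcal E\ge N\geq(1-q(\lambda'))N_L$. Hence $Lq(\lambda')\ge c/n-\mathcal E$.

Finally, $w_j=\nu(j,0)/\nu_j(j,0)$, so (6.1) and (6.2) give $q(\lambda')\le Cq(\lambda_0)$. The three estimates imply the claim. □

**Lemma 6.3** *Under (C3), for $1\le K\le\infty$,*
$$\mathcal E\ge c\Big(\frac1{mK}+\frac{\rho_*^m}m+\rho_*^K\Big).$$

**Proof:** Take $\mu=\mu_*$. By (2.2), $\partial_\lambda N_\infty>1$ for $\lambda<\mu$. By (5.4), $N_\infty-N_L$ is exponentially small in $L$, uniformly near $\theta_*$. Hence there is a constant $L_0$, with $\lambda_*+1/L_0<\min(\lambda_+,\mu_*)$, such that for each $L\ge L_0$
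$$N_L=V\quad\text{at some }\theta_L=(\lambda_L,\mu_*),\qquad\lambda_*<\lambda_L<\lambda_*+1/L .$$
The estimates (5.4) hold uniformly at these points.

If $K<\infty$, Lemma 6.2 at $\theta_{L_0}$ gives $\mathcal E\ge c/(mK)$. Also, at $\theta_*$, $\mathcal E\ge T_\infty-T_K\ge c\rho_*^K$. It remains to obtain the middle term, for arbitrary $K$.

An *$L$-mistake* is a slot in which either $X<L$ and $U=0$, or $X=L$ and $U=1$. At $\theta_L$, (5.1) gives $\nu_j(x,u)\le C\rho^x$. By Lemma 5.1, (5.4) and Lemma 5.2, the frequency of $L$-mistakes is
$$\sum_{x<L}\nu(x,0)+\nu(L,1)\le C\sum_{j\ne L}w_j\rho^{\min(j,L)}\le C\sum_jw_j|T_j-T_L|\le CL\mathcal E.\tag{6.3}$$

Let $q_L(z)$ be the probability, under $\theta_L$, that a cycle begun in memory state $z$ contains an $L$-mistake. Of the cycles begun before time $t$, at most one is unfinished at time $t$. The expected number of $L$-mistakes before $t$ is therefore at least
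$$\min_zq_L(z)\;E\#\{s<t:X(s)=0\}-1 .$$
Since $\nu(X=0)\ge1-\lambda_L/\mu_*\ge c$, (6.3) yields a state $z_L$ with
$$q_L(z_L)\le CL\mathcal E.\tag{6.4}$$
There are only $m$ states. Hence $z_L=z_{L'}=:z$ for some $L_0\le L<L'\le L_0+m$.

Start a cycle in state $z$. Let $G$ be the event that the *uncontrolled* queue, driven by the same arrivals and services, reaches $L$ during its first cycle and within $C_0L$ slots. Without the time limit, the gambler's ruin formula gives this event a probability of at least $\lambda(1-\rho)\rho^{L-1}\ge c\rho_*^L$ under $\theta_L$. The uncontrolled cycle length has an exponential tail, uniformly in $L$. So $P_{\theta_L}[G]\ge c\rho_*^L$ if the constant $C_0$ is large enough.

On $G$, either the controller chooses $U=0$ before level $L$ is reached, which is an $L$-mistake, or its queue reaches $L$. In the latter case, $U=1$ is an $L$-mistake and $U=0$ is an $L'$-mistake.

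All of this is decided within $C_0L+1$ slots. Since $|\lambda_L-\lambda_{L'}|\le1/L$, the likelihood ratio between $\theta_L$ and $\theta_{L'}$ over these slots is bounded by a constant. With (6.4),
$$c\rho_*^L\le P_{\theta_L}[G]\le q_L(z)+Cq_{L'}(z)\le C(L_0+m)\mathcal E .$$
As $L\le L_0+m$, it follows that $\mathcal E\ge c\rho_*^m/m$. □

## 7. A general implementation result

The controllers below alternate between drawing a threshold at random and applying it for a very long time. The draw is carried out inside the queue, and its law depends on $\theta$ through the four variables
$$y_{ab}=\lambda\bar\mu\,P[A(t)=a,\ B(t)=b],\qquad a,b\in\{0,1\}.$$

A *program* is a directed graph without parallel edges, whose vertices are arranged in layers $0,\dots,s$, with a single source in layer 0. Each edge leads from one layer to the next. It carries a label $\gamma$ or $\gamma y_{ab}$, where $\gamma>0$ is a number that may depend on the edge.

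The *value* of a vertex is the sum, over the paths reaching it from the source, of the products of the labels. The *length* of the program is $s$, and its *width* is the largest size of a layer. Its *outputs* are designated vertices with no outgoing edges.

**Theorem 7.1** *For each $\omega$ there is an integer $\beta\geq1$ with the following property. Let $\mathcal J$ be a set of $k$ finite thresholds. Let a program of width at most $\omega$ have outputs with positive values $W_j$, $j\in\mathcal J$, located in some order in layers $s_1<\dots<s_k$, and put $s_0=0$. Let $K<\infty$, and assume either*

(a) *$m\ge2k+\beta$, $\ K\ge\max(2,\max\mathcal J)$ and $mK\ge\beta s_k$; or*

(b) *$m\ge k+\beta$ and $\displaystyle K\ge\max\mathcal J+\beta\sum_{i=1}^k\Big(1+\frac{s_i-s_{i-1}}{m-i}\Big)$.*

*Put $w_j=W_j/\sum_iW_i$. Then there are $(m,K)$-controllers for which $(T,N)$ is arbitrarily close to $\sum_jw_j(T_j,N_j)$, uniformly on $R$.*

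**Proof:** Delete the vertices from which no output can be reached. Let $H(v)$ be the sum, over the paths from $v$ to an output, of the products of the numbers $\gamma$, with $H=1$ at the outputs. A walk through the program leaves $v$ along the edge to $v'$ with probability $\gamma H(v')/H(v)$. These probabilities do not depend on $\theta$.

Cut the program into consecutive sections, numbered $0,1,\dots$. Section $h$ is run at the queue levels $x_h=K-2h$ and $x_h-1$, where $x_h\ge2$. The controller has four kinds of states.

*Filling.* In this single state it admits whenever $X<K$. When the queue reaches $K$, the walk starts at the source.

*Testing.* An edge with a constant label is crossed instantly, as part of a memory update. An edge carrying $y_{ab}$ takes two slots and two memory states, starting at level $x_h$. In the first slot, $U=0$ and the outcome $(A,B)=(a,b)$ is required. In the second slot, $U=b$ and the outcome $(1,0)$ is required. Both requirements are met with probability $y_{ab}$, in which case the queue is back at $x_h$ and the edge is crossed. Otherwise the controller returns to the filling state.

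*Waiting.* On reaching a vertex in the last layer of section $h$ that is not an output, the controller remembers the vertex and rejects until the queue falls to $x_{h+1}$. This happens with probability one, and the walk then resumes.

*Holding.* On reaching output $j$, the controller enters a state in which it applies threshold $j$. After each slot it leaves for the filling state with probability $\delta$.

Each attempt at the walk ends at output $j$ with probability $W_j/H(\text{source})$. The threshold eventually drawn therefore has law $w$. The mean time between two holding periods is bounded, uniformly in $\theta\in R$ and in $\delta$.

A holding period has mean length $1/\delta$. By geometric ergodicity under threshold $j$, it accumulates an expected throughput $T_j/\delta+O(1)$ and an expected queue size $N_j/\delta+O(1)$, uniformly on $R$. The renewal reward theorem gives the asserted approximation as $\delta\downarrow0$.

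It remains to count states. A section of $p$ layers needs at most $3\omega^2p$ testing and waiting states. Different sections can use the same memory states, because the queue size identifies the section.

In case (a), reserve $k+1$ states for filling and holding. At least $m/2$ states remain, so each section can contain $\lfloor m/(6\omega^2)\rfloor$ layers. There is room for $\lfloor K/2\rfloor$ sections, which suffices if $\beta$ is large.

In case (b), end a section at each layer $s_i$. The holding state of an output occurs only at levels up to the larger of its threshold and the level at which it is entered. Suppose that all sections lie above level $\max\mathcal J$. Then the sections between layers $s_{i-1}$ and $s_i$ may borrow the holding states of all later outputs. They have $m-i-1$ states at their disposal, so each can contain $\lfloor(m-i-1)/(3\omega^2)\rfloor$ layers. For $\beta$ large, the inequality in (b) ensures that the resulting sections do all lie above $\max\mathcal J$. □

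The next lemma supplies the weights. Let $\mathcal J$ be a finite set of thresholds containing 0. Let $\Phi_{\mathcal J}$ interpolate the points $(N_j,T_j)$, $j\in\mathcal J$, linearly, and be constant after the last one. By concavity,
$$\Phi_{\mathcal J}(v)=\sum_{i\in\mathcal J,\ i>0}\kappa_i\min(v,N_i),\tag{7.1}$$
where $\kappa_i\in[0,1]$ is the drop in slope at $N_i$.

**Lemma 7.2** *Let $(\phi_0^+,\phi_0^-)=(V,0)$. For the other $j$ in $\mathcal J$, let $\phi_j^\pm>0$ satisfy $\phi_j^+-\phi_j^-=V-N_j$, and put $\epsilon_j=\min(\phi_j^+,\phi_j^-)$. Define probability weights on $\mathcal J$ by*
$$w_j\propto\prod_{i<j}\phi_i^+\prod_{i>j}\phi_i^- .$$
*Then*
$$\sum_jw_jN_j<V,\qquad\sum_jw_jT_j\ge\Phi_{\mathcal J}(V)-\max_{i>0}\kappa_i\epsilon_i .$$

**Proof:** For consecutive elements $i<i'$ of $\mathcal J$, one has $w_i\phi_i^+=w_{i'}\phi_{i'}^-$. Telescoping gives
$$\sum_{j<i}w_j(V-N_j)=w_i\phi_i^-,\qquad\sum_{j\le i}w_j(V-N_j)=w_i\phi_i^+.\tag{7.2}$$
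The first claim is the second identity for $i=\max\mathcal J$.

Next consider $\min(V,N_i)-\sum_jw_j\min(N_j,N_i)$. If $N_i\le V$, it is at most the first sum in (7.2). If $N_i>V$, it is at most the second sum. In both cases it is at most $w_i\epsilon_i$. Multiply by $\kappa_i$, sum over $i$, and use (7.1) together with $T_j=\Phi_{\mathcal J}(N_j)$. □

If $\phi_j^+=P_j/S_j$ and $\phi_j^-=Q_j/S_j$, these weights are proportional to
$$W_j=\Big(\prod_{i<j}P_i\Big)\,S_j\,\Big(\prod_{i>j}Q_i\Big),\qquad P_0=V,\quad S_0=1.\tag{7.3}$$
The first inequality of Lemma 7.2 is strict and $R$ is compact. So when the $W_j$ are the outputs of a program, the controllers of Theorem 7.1 can be chosen to satisfy $N\le V$ throughout $R$.

## 8. Proofs of the main theorems

The lower bounds were obtained in Section 6. For the upper bounds, short programs are needed for pairs $\phi_j^\pm$ with a small minimum.

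Programs for any number of polynomials can be concatenated to give their product. They can also be run one after another to give their sum, with two extra vertices per layer carrying the source and the partial sum. In both cases the lengths add, up to a constant factor.

If $P$ and $Q$ have programs of length $s$, then $H_r=\sum_{i<r}P^iQ^{r-1-i}$ has one of length $O(rs)$. It is obtained by running the recursion $H_{i+1}=QH_i+P^i$ on two parallel tracks. These three operations are nested only a bounded number of times below, so all widths are bounded by an absolute constant.

Say that a pair of functions of $\theta$ *has length $s$* if it equals $(P/S,Q/S)$, where $P$, $Q$ and $S$ have such programs of length at most $s$.

The quantities $\lambda$, $\mu$ and $\bar\mu$ are ratios of sums of the variables $y_{ab}$, and $\rho=y_{10}/y_{01}$. By (5.2), the functions $1$, $\Delta_i$ and $h_i\Delta_i$ with $i<j$ can be put over the common denominator
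$$(y_{01}+y_{11})(y_{00}+y_{10})\,y_{01}^{\,j}.$$
Their numerators are then products of $j+2$ linear forms with nonnegative coefficients. Hence any pair of nonnegative combinations of these functions has length $O(j^2)$.

For a pair of positive numbers, define
$$\mathcal A_r(f,g)=\frac{(f^r,\ g^r)}{\sum_{i<r}f^ig^{r-1-i}} .$$
This map preserves the difference $f-g$, increases neither coordinate, and multiplies length by $O(r)$. If $f\le g$, the denominator is at least $rf^{r-1}$ and at least $g^{r-1}$. The smaller coordinate of $\mathcal A_r(f,g)$ is then at most
$$\min\{f/r,\ f\,(f/g)^{r-1}\}.\tag{8.1}$$
The symmetric bound holds if $g\le f$.

**A proof of Theorem 3.1**

By compactness there is a $J$ with $N_J>V$ throughout $R$. Take $\mathcal J=\{0,\dots,J\}$, so that $\Phi_{\mathcal J}(V)=T^*$. For $j\ge1$ put
$$(\phi_j^+,\phi_j^-)=\mathcal A_n(V,N_j).\tag{8.2}$$
By (8.1), $\epsilon_j\le V/n$. Under (C1), each ratio $N_j/V$ is bounded away from 1, so that $\epsilon_j\le Ce^{-cn}$.

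Computing the polynomials (7.3) one after another takes length at most $Cn$. Theorem 7.1(a) therefore applies with $n=\lfloor c_0mK\rfloor$, for a small constant $c_0$, once $m,K\ge n_0$. Lemma 7.2 gives both upper bounds, and Lemmas 6.1 and 6.2 give the lower bounds. □

**A proof of Theorem 3.2**

The lower bound is Lemma 6.3. For the upper bound it suffices to treat finite $K$. It also suffices to treat $m$ and $K$ above a large constant, because rejecting every customer is feasible and loses at most 1.

Let $\beta$ be given by Theorem 7.1 for the absolute bound on the widths. With a small constant $c_0$ to be fixed in Step 4, put
$$n=\lfloor c_0mK\rfloor,\qquad M=\min\Big\{m-\beta-2,\ K-1,\ \Big\lceil\frac{\log n}{\log(1/\rho_*)}\Big\rceil\Big\},\qquad M'=\min(2M,K),$$
and take $\mathcal J=\{0,1,\dots,M,M'\}$.

Let $R'$ and $R''$ be the parts of $R$ where $N_\infty\le V+1$ and $N_\infty\ge V+1$, respectively. On $R'$, (2.2) gives $\rho\le(V+1)/(V+2)$, so (5.4) applies. On the compact set $R''$, one has $N_{j_0}\ge V+\frac12$ for some constant $j_0$. It may be assumed that $M\geq j_0$.

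*Step 1: The cost of using only the thresholds in $\mathcal J$.*

Let $\tilde\sigma=(N_{M'}-N_M)/(T_{M'}-T_M)$. This is an average of $\sigma_M,\dots,\sigma_{M'-1}$ with weights proportional to $T_{i+1}-T_i$. On $R'$, (5.4) therefore gives $\sigma_M\le\tilde\sigma\le\sigma_M+C$, and
$$\kappa_j\le C/j^2\quad(1\le j\le M),\qquad\kappa_{M'}=1/\tilde\sigma\le C/M.\tag{8.3}$$

If $N_M\ge V$, then $\Phi_{\mathcal J}(V)=T^*$. Suppose instead that $N_M<V$. Then $\theta\in R'$, and $N_\infty\le V+C/M$ by (5.4). It follows that
$$\rho\le\rho_*+C/M .$$
For $\lambda\ge\lambda_*$ this is a consequence of (2.2). If $\lambda<\lambda_*$, then $\lambda_*>\lambda_-$. The curve $N_\infty=V$ is the graph of an increasing function, so the minimality of $\lambda_*$ forces $\mu_*=\mu_-$. Since $\rho$ increases with $\lambda$ and decreases with $\mu$, one then has $\rho\le\rho_*$.

In particular, $\rho^i\le C\rho_*^i$ for $i\le2M$. If $N_M<V\le N_{M'}$, concavity and (5.4) give
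$$T^*-\Phi_{\mathcal J}(V)\le(V-N_M)\Big(\frac1{\sigma_M}-\frac1{\tilde\sigma}\Big)\le\frac{C\rho^M}M .$$
If $V>N_{M'}$, the same difference is at most $T_\infty-T_{M'}\le C\rho^{M'}$. By the choice of $M$ and $M'$, throughout $R$,
$$T^*-\Phi_{\mathcal J}(V)\le C\Big(\frac1n+\frac{\rho_*^m}m+\rho_*^K\Big).\tag{8.4}$$

*Step 2: The pairs $\phi_j^\pm$.*

The choice (8.2) would now lead to programs that are too long. Instead, $\mathcal A_r$ is first applied to a short initial part of the sums $\tau_j$ and $\xi_j$. For $j\geq1$ in $\mathcal J$, let $p=\min(j,\lceil C_2\log(j+1)\rceil)$ and
$$(f_j^+,f_j^-)=\frac1{\tau_j}\Big[\mathcal A_{j^2}(V\tau_p,\ \xi_p)+\big(V(\tau_j-\tau_p),\ \xi_j-\xi_p\big)\Big].$$
This pair has difference $V-N_j$, satisfies $f_j^+\le V$, and has length at most $Cj^2\log^2(j+1)$.

The second pair in the bracket vanishes if $p=j$. Otherwise, on $R'$, its coordinates are at most $Cp\rho^p$ by (5.2). If the constant $C_2$ is large enough, (8.1) thus gives $\min(f_j^+,f_j^-)\le C/j^2$ on $R'$.

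Now set
$$(\phi_j^+,\phi_j^-)=\mathcal A_{r_j}(f_j^+,f_j^-),\qquad r_j=\lceil n/j^4\rceil\ \ (j\le M),\qquad r_{M'}=\lceil n/M^3\rceil .$$
Since $M\le C\log n$, every $r_j$ is at least $\sqrt n$ when $n$ is large.

On $R'$, (8.1) gives $\epsilon_j\le Cj^2/n$ for $j\le M$, and $\epsilon_{M'}\le CM/n$. On $R''$, it gives $\epsilon_j\le V/r_j\le C/n$ for $j<j_0$. For $j\ge j_0$ on $R''$, one has $f_j^+/f_j^-\le V/(V+\frac12)$, and hence $\epsilon_j\le Ce^{-c\sqrt n}$. Together with (8.3) on $R'$ and $\kappa_j\le1$ on $R''$, these bounds yield
$$\max_j\kappa_j\epsilon_j\le C/n\quad\text{throughout }R.\tag{8.5}$$
The pair $\phi^\pm_{M'}$ has length at most $Cn$. For $0\le j\le M$, the pair $\phi_j^\pm$ has length at most
$$l_j=Cn\,\frac{\log^2(j+2)}{(j+1)^2}.\tag{8.6}$$

*Step 3: One program for all the weights.*

Let $G=\lfloor\sqrt{M+1}\rfloor$. Partition $\{0,\dots,M\}$ into intervals $I_1,\dots,I_G$, where $I_g$ begins at $(g-1)^2$. Then $|I_g|\le4g$. Write $P_I$ and $Q_I$ for products over a set $I$.

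The program has a main trunk from which branches leave. Each branch is completed before its trunk resumes, and a trunk that is waiting occupies one vertex per layer.

1. A first branch leaves the source, computes $P_{\{0,\dots,M\}}S_{M'}$, and ends in output $M'$. The main trunk then multiplies by $Q_{M'}$.
2. For $g=1,\dots,G$ in turn, a branch leaves the main trunk, multiplies by $Q_{I_{g+1}}\cdots Q_{I_G}$, and becomes the trunk for $I_g$. When that trunk is finished, the main trunk multiplies by $P_{I_g}$.
3. For each $j$ in $I_g$ in increasing order, a branch leaves the trunk for $I_g$, multiplies by $S_j\prod_{i\in I_g,\,i>j}Q_i$, and ends in output $j$. The trunk for $I_g$ then multiplies by $P_j$.

The outputs have the values (7.3) and appear in the order $M',0,1,\dots,M$. At most two trunks wait at any layer, so the width is bounded by an absolute constant.

Output $M'$ is reached within $Cn$ layers. Let $d_j$ be the number of layers between output $j$ and the preceding output. Then $d_0\le Cn$. If $j$ begins $I_g$ with $g\ge2$, then $d_j$ is at most a constant times the sum of the $l_i$ over $I_{g-1}\cup\dots\cup I_G$. For the other $j$ in $I_g$, it is at most a constant times the sum over $I_g$. By (8.6),
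$$d_j\le Cn\log^2(j+2)\times\begin{cases}(j+1)^{-1}&\text{if $j$ begins an interval},\\(j+1)^{-3/2}&\text{otherwise}.\end{cases}\tag{8.7}$$
The intervals begin at perfect squares, so the total length is at most $Cn$.

*Step 4: Fitting the program into the queue.*

The program has $k=M+2$ outputs. If $m\ge2k+\beta$, Theorem 7.1(a) applies for $c_0$ small.

Otherwise, $cm\le M\le m$ and $m\le C\log n$. Output $j\le M$ has rank $i=j+2$, and $m-i\ge M-j+1$. The outputs $M'$ and $j\le M/2$ therefore contribute at most $Cn/M$ to the sum $\sum_i(s_i-s_{i-1})/(m-i)$.

If $j$ begins $I_g$, then $M-j+1\ge G^2-(g-1)^2\ge G(G-g+1)$. By (8.7), the outputs $j>M/2$ contribute at most
$$Cn\log^2(M+2)\Big[\frac1M\sum_{g\le G}\frac1{G(G-g+1)}+\frac1{M^{3/2}}\sum_{j\le M}\frac1{M-j+1}\Big]\le\frac{Cn\log^3(M+2)}{M^{3/2}}\le\frac{Cn}M .$$
The buffer required in Theorem 7.1(b) is thus at most $C\log n+Cn/m$, where $C$ does not depend on $c_0$. For $c_0$ small, the second term is at most $K/2$. The first is at most $K/2$ for large $n$, because $K\ge n/(C\log n)$. Hence Theorem 7.1(b) applies.

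In either case, Lemma 7.2, (8.4) and (8.5) give the upper bound in (3.1). □

## 9. Some remarks

The weights obtained from (8.2) have a simple interpretation. Let $\Lambda$ move on the grid of mesh $1/n$ in $[0,J]$, upwards at rate $V$ and downwards at rate $N_{\lceil\Lambda\rceil}$. Then $w$ is the stationary law of $\lceil\Lambda\rceil$. This is an averaged, constant-step form of the recursion that Section 9 of [9] proposes for estimating the threshold. The controller built here does not keep $\Lambda$ in memory. It uses the queue to sample from the equilibrium of that recursion, and retains only the resulting threshold.

The three terms in (3.1) have different origins. The term $1/(mK)$ reflects how fast the stationary law of a chain with about $mK$ states can vary with $\lambda$. The term $\rho_*^m/m$ arises because an empty queue stores nothing, so that each large threshold needs a memory state of its own. The term $\rho_*^K$ is lost even by a controller that knows the rates.

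As in [5,7], only the number of memory states is counted. The transition tables may depend arbitrarily on the queue size and may contain very small probabilities. The draws in Section 7 can take a time exponential in $mK$, and nothing is claimed about finite horizons. The best constants in Theorems 3.1 and 3.2, and the least admissible $n_0$, are not determined.
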